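\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amsthm,amssymb,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dotle}{\mathrel{\dot{\le}}}
\newcommand{\Cs}{C_{\rm s}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\bL}{\mathbf{L}}\newcommand{\bO}{\mathbf{O}}
\newcommand{\bU}{\mathbf{U}}\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bu}{\mathbf{u}}\newcommand{\bx}{\mathbf{x}}
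\newcommand{\bz}{\mathbf{z}}
\newcommand{\sfK}{\mathsf{K}}\newcommand{\sfV}{\mathsf{V}}
\newcommand{\sfW}{\mathsf{W}}
\newcommand{\calB}{\mathcal{B}}\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}\newcommand{\calG}{\mathcal{G}}
\newcommand{\calN}{\mathcal{N}}\newcommand{\calO}{\mathcal{O}}
\newcommand{\calP}{\mathcal{P}}\newcommand{\calS}{\mathcal{S}}
\newcommand{\calU}{\mathcal{U}}\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}\newcommand{\calZ}{\mathcal{Z}}

\begin{document}
\title{The Optimal Secrecy Exponent near Capacity for Non-Degenerate
Wire-tap Channels\\ That Need a Prefix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the leading term of the best secrecy exponent, over all reliable
codes, as the rate $R$ approaches the secrecy capacity $\Cs$ of a
non-degenerate wire-tap channel. Non-degeneracy is a uniqueness, positivity
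and rigidity condition. It allows the capacity to require a prefix channel
$U\to X$, and almost every binary-input channel with $\Cs>0$ satisfies it. The
ratio of the exponent to $(\Cs-R)^2$ tends to $1/(2\sigma^2)$, where
$\sigma^2$ is the variance of the information density between $U$ and the
wire-tapper's output, conditioned on both $U$ and $X$. The known random coding
exponents with a memoryless prefix fall short of this by a factor that can be
arbitrarily large. The converse rests on extracting a hidden auxiliary
codeword from an arbitrary code that operates close to capacity.
\end{abstract}

\section{Introduction}
In the wire-tap model of Wyner \cite{wyner1975}, Alice maps a uniformly
distributed message $W\in\{1,\dots,M\}$, with the help of private randomness,
to a sequence $\bX\in\calX^n$. Bob receives $\bY$ through a discrete
memoryless channel $\sfV:\calX\to\calY$ and has to recover $W$. Eve receives
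$\bZ$ through a second such channel $\sfW:\calX\to\calZ$ and should learn
almost nothing. Csisz\'ar and K\"orner \cite{csiszar1978} showed that the
largest possible rate is
\begin{equation}
  \Cs=\max_{P_{UX}}\{I(U;Y)-I(U;Z)\}, \label{eq:cs}
\end{equation}
where $U-X-(Y,Z)$ is a Markov chain. In general one cannot take $U=X$. Alice
then codes over the alphabet of $U$ and passes her codeword through an
artificial \emph{prefix} channel $P_{X|U}$.

Below $\Cs$ the leakage $I(W;\bZ)$ can be made exponentially small in $n$, and
one would like to know the best exponent.

\begin{definition}
$E^*(R)$ is the supremum of $\liminf_{n}-\frac1n\log I(W;\bZ)$ over all
sequences of codes with $M=\lceil e^{nR}\rceil$ messages whose average error
probability at Bob tends to zero. The encoder may use any amount of
randomness.
\end{definition}

Lower bounds on $E^*$ come from random codes in which each message owns a
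sub-code of rate $R'$. Hayashi \cite{hayashi2011} obtained the exponent
\eqref{eq:old} below by privacy amplification. Bastani Parizi and Telatar
\cite{parizi2015} derived it from i.i.d.\ random coding alone (see also
\cite{han2014}). They point out that it extends to prefixed channels, and they
ask for non-trivial upper bounds on the secrecy exponent. With Merhav
\cite{parizi2017} they later found the exact exponents of the i.i.d.\ and
constant-composition ensembles, and Yassaee \cite{yassaee2019} found the
polynomial prefactor in the underlying i.i.d.\ soft covering problem. These
results concern ensemble averages and do not bound $E^*$ from above.

Among the converses that apply to every code, those of Yang, Schaefer and Poor
\cite{yang2019} give the second-order rate of semi-deterministic channels
under total variation secrecy. Such channels need no prefix. For general
channels there are strong converses and, in regularized form, a strong
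converse exponent \cite{tyagi2020,cheng2026}, but these concern rates above
$\Cs$. We know of no earlier converse that gives the leading term of $E^*$ for
a channel that needs a prefix. The obstacle is that an arbitrary code does not
come with a codeword over the alphabet of $U$.

In this paper we show that, on a non-degenerate channel
(Definition~\ref{def:nd}), every code close to capacity does contain such a
codeword in an approximate sense. We use it to prove an upper bound on $E^*$
that is asymptotically tight as $R\uparrow\Cs$. The bound is attained by a
prefix that fixes the joint composition of the codeword and the channel input.
For a binary symmetric main channel and an erasure wire-tapper we compute the
exact factor by which the prefixed exponent of \cite{parizi2015} can be
improved near capacity, and show that it is unbounded over this family.

\section{Notation}
Alphabets are finite, $\calY$ and $\calZ$ are disjoint, and outputs that no
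input can produce are deleted. Logarithms are natural and $h$ is the binary
entropy. Boldface letters are sequences of length $n$, and $\bO_{\sim i}$ is
$\bO$ without its $i$-th entry. We write $a_n\dotle b_n$ for
$a_n\le e^{o(n)}b_n$.

The simplex of distributions on $\calX$ is $\calP(\calX)$, with the Euclidean
norm $\|\cdot\|$. The point mass at $u$ is $\one_u$, and $\pi\sfW$ is the
output distribution for input $\pi$. A posterior such as $P_{X|G}$ is regarded
as a random point of the simplex. The \emph{column} of an output is the vector
$c_y=\sfV(y|\cdot)$ or $c_z=\sfW(z|\cdot)$.

For a given $P_{UX}$, let $\iota(u,z)=\log[P_{Z|U}(z|u)/P_Z(z)]$. Sums
involving $\iota$ run over triples $(u,x,z)$ of positive probability. Finally,
let
\[
  \varphi(\pi)=H(\pi\sfW)-H(\pi\sfV),
\]
and let $\hat\varphi$ be its upper concave envelope. The difference in
\eqref{eq:cs} equals $\EE\varphi(P_{X|U})-\varphi(P_X)$, so
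$\Cs=\max(\hat\varphi-\varphi)$.

\section{Result}
\begin{definition}\label{def:nd}
A pair $(\sfV,\sfW)$ with $\Cs>0$ is \emph{non-degenerate} if the following
hold.
\begin{enumerate}[(N1)]
\item $\hat\varphi-\varphi$ has a unique maximizer $P_X$, and $P_X$ has full
support.
\item There is an affine $\ell\ge\varphi$ with $\ell(P_X)=\hat\varphi(P_X)$
whose contact set $\Pi=\{\ell=\varphi\}=\{\pi_u:u\in\calU\}$ is affinely
independent.
\item There is a set $\calO$, with
$\calY\subseteq\calO\subseteq\calY\cup\calZ$, whose columns are strictly
positive and have the following property. For a distribution $\omega$ on
$\calX\times\calX$, define $\omega^o\in\calP(\calX)$ by
$\omega^o(x)\propto\sum_{x'}\omega(x,x')c_o(x')$. If $\omega^o\in\Pi$ for all
$o\in\calO$, then $\omega^o$ is the same for all $o\in\calO$.
\end{enumerate}
\end{definition}

Under (N1) and (N2), an optimal $P_{X|U}$ takes its values in $\Pi$, and there
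is a unique $P_U$ with $\sum_uP_U(u)\pi_u=P_X$. For the optimizer
$P_{UX}(u,x)=P_U(u)\pi_u(x)$ put
\begin{align*}
  \sigma^2&=\EE\bigl[\var(\iota(U,Z)\mid U,X)\bigr],\\
  \sigma_1^2&=\EE\bigl[\var(\iota(U,Z)\mid U)\bigr]\ge\sigma^2 .
\end{align*}

\begin{theorem}\label{thm:main}
For every non-degenerate wire-tap channel,
\[
  \lim_{R\uparrow\Cs}\frac{E^*(R)}{(\Cs-R)^2}=\frac1{2\sigma^2},
\]
where the right-hand side is $+\infty$ if $\sigma^2=0$.
\end{theorem}

The next statement, proved in Appendix~\ref{app:nd}, shows the reach of the
hypothesis.

\begin{proposition}\label{prop:nd}
\begin{enumerate}[(a)]
\item Suppose that (N2) holds and $\sfV$ has positive entries. Then (N3) holds
if either channel has an erasure symbol, that is, a constant column. It also
holds if $\sfW$ has positive entries, $|\calY|+|\calZ|>(|\calX|+1)^2/4$, and
any $|\calX|$ of the $|\calY|+|\calZ|$ columns are linearly independent.
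\item If $|\calX|=2$ and $|\calY|,|\calZ|\ge2$, then Lebesgue-almost every
pair $(\sfV,\sfW)$ with $\Cs>0$ is non-degenerate.
\item The pair $\sfV=\mathrm{BSC}(p)$, $\sfW=\mathrm{BEC}(\epsilon)$ is
non-degenerate whenever $0<p<\frac12$ and $4p(1-p)<\epsilon<1$. Here $U$ is a
uniform bit and the prefix is a $\mathrm{BSC}(a)$ with $0<a<\frac12$.
\end{enumerate}
\end{proposition}

Applied to a memoryless prefix, the result of \cite{parizi2015} says that
$R+R'<I(U;Y)$ implies
\begin{equation}
  E^*(R)\ge\max_{0\le\lambda\le1}\{\lambda R'-F_0(\lambda)\},
  \label{eq:old}
\end{equation}
with $F_0(\lambda)=\log\EE[e^{\lambda\iota(U,Z)}]$. We change the construction
in two ways. The channel input is drawn uniformly among the sequences having a
prescribed joint type with the codeword. Also, with probability $1/n$, Alice
ignores the message and sends i.i.d.\ symbols. The encoder consumes the same
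entropy rate, $R'+H(X|U)$, as with a memoryless prefix.

\begin{proposition}\label{prop:ach}
For every wire-tap channel, every $P_{UX}$ and all $R,R'\ge0$ with
$R+R'<I(U;Y)$, the bound \eqref{eq:old} holds with $F_0$ replaced by
\[
  F_1(\lambda)=\sum_{u,x}P_{UX}(u,x)\log\sum_z\sfW(z|x)e^{\lambda\iota(u,z)} .
\]
\end{proposition}

\begin{remark}
The proof is in Appendix~\ref{app:ach}. Jensen's inequality gives
$F_1\le F_0$, so nothing is lost at any rate. For the optimal $P_{UX}$,
\[
  F_1(\lambda)=\lambda I(U;Z)+\lambda^2\sigma^2/2+O(\lambda^3).
\]
Letting $R'\uparrow I(U;Y)-R$ and taking $\lambda=(\Cs-R)/\sigma^2$ proves the
lower bound in Theorem~\ref{thm:main}. If $\sigma^2=0$, then $F_1$ is linear,
and $\lambda=1$ gives $E^*(R)\ge\Cs-R$.
\end{remark}

Let $E_{\rm mem}(R)$ be the best exponent that \cite{parizi2015,parizi2017}
provide with a memoryless prefix. It is the supremum, over all $P_{UX}$ and
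$0\le R'\le I(U;Y)-R$, of the larger of the i.i.d.\ and constant-composition
exponents of the channel $P_{Z|U}$ with input distribution $P_U$.

\begin{corollary}\label{cor:gain}
For a non-degenerate channel with $\sigma^2>0$,
\[
  \liminf_{R\uparrow\Cs}\frac{E^*(R)}{E_{\rm mem}(R)}\ge
  \frac{\sigma_1^2}{\sigma^2}.
\]
If $|\calX|=2$ and $X$ is not a function of the optimal $U$, the right-hand
side exceeds $1$. For the channels of Proposition~\ref{prop:nd}(c),
\begin{equation}
  \lim_{R\uparrow\Cs}\frac{E^*(R)}{E_{\rm mem}(R)}
  =1+\frac{1-\epsilon}{\epsilon}\cdot\frac{\var(J)}{\EE[J^2]},
  \label{eq:gain}
\end{equation}
where $J=\log[2P_{X|U}(X|U)]$. This factor tends to $1/(4p(1-p))$ as
$\epsilon\downarrow4p(1-p)$, and so it can be arbitrarily large.
\end{corollary}

Appendix~\ref{app:gain} contains the proof of Corollary~\ref{cor:gain}.

\section{Proof of Theorem~\ref{thm:main}}
It remains to prove the upper bound when $\sigma^2>0$. Suppose it fails. Then
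there are $A>1/(2\sigma^2)$ and a sequence of codes, of rates $\Cs-\Delta$
with $\Delta\downarrow0$, whose lengths, error probabilities and leakages
satisfy
\begin{equation}
  n\ge\Delta^{-4},\quad P_{\rm e}\le\Delta^2,\quad
  I(W;\bZ)\le e^{-nA\Delta^2}. \label{eq:seq}
\end{equation}
All limits in this section are taken along this sequence. For random vectors,
$B\approx B'$ means $\EE\|B-B'\|\to0$. By Fano's inequality,
\begin{equation}
  I(W;\bY)\ge n\bigl(\Cs-\Delta-O(\Delta^2)\bigr). \label{eq:fano}
\end{equation}

Only the marginal channels matter, so we take $\bY$ and $\bZ$ conditionally
independent given $\bX$. Call a finite-valued variable $G$ \emph{admissible}
if $G-\bX-(\bY,\bZ)$ is a Markov chain.

We interpolate between the two receivers. Let $i$ be uniform on
$\{1,\dots,n\}$ and $t$ uniform on $[0,1]$, independently of each other and of
everything above. Given $t$, use independent coins to set $O_j=Y_j$ with
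probability $t$ and $O_j=Z_j$ otherwise. Every posterior below is also
conditioned on $(i,t)$. For admissible $G$ put
$\pi^G=P_{X_i|G,\bO_{\sim i}}$. Then
\begin{equation}
  \tfrac1n\bigl[H(\bZ|G)-H(\bY|G)\bigr]=\EE\varphi(\pi^G). \label{eq:area}
\end{equation}
To see this, give coin $j$ its own bias $t_j$. The entropy of $\bO$ given $G$
and the coins is affine in $t_j$, with slope
$H(Y_j|G,\bO_{\sim j})-H(Z_j|G,\bO_{\sim j})$. Integrating along
$t_1=\dots=t_n$ gives \eqref{eq:area}. This is the sum identity of
\cite{csiszar1978} in the form of an area theorem \cite{ashikhmin2004}. In
particular, writing $\pi^\emptyset$ for the case of constant $G$,
\begin{equation}
  \tfrac1n\bigl[I(W;\bY)-I(W;\bZ)\bigr]
  =\EE\varphi(\pi^W)-\EE\varphi(\pi^\emptyset). \label{eq:diff}
\end{equation}

The function $g=\ell-\varphi$ is continuous, non-negative, and zero exactly on
$\Pi$. Define $\Gamma(G)=\EE g(\pi^G)$. Since $\EE\ell(\pi^G)$ does not depend
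on $G$, for admissible $(G,T)$ we have
\begin{align}
  n[\Gamma(G,T)-\Gamma(G)]&=I(T;\bZ|G)-I(T;\bY|G)\nonumber\\
  &\le\min\{H(T|G,\bY),\,I(T;\bX|G)\}. \label{eq:side}
\end{align}

\begin{lemma}\label{lem:stab}
Let $B$ be a random point of $\calP(\calX)$, and let $B'$ be a conditional
expectation of $B$.
\begin{enumerate}[(i)]
\item $\EE\varphi(B)-\EE\varphi(B')\le\Cs$. If this difference tends to $\Cs$,
then $B'\approx P_X$ and $\EE g(B)\to0$.
\item If $\EE g(B)\to0$ and $\EE g(B')\to0$, then $B\approx B'$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(i) By Jensen's inequality the difference is at most
$\EE[\hat\varphi(B')-\varphi(B')]\le\Cs$. The function $\hat\varphi-\varphi$
is upper semicontinuous, so by (N1) convergence to $\Cs$ forces
$B'\approx P_X$. The difference also equals $\EE g(B')-\EE g(B)$, and
$\EE g(B')\to g(P_X)=\Cs$.

(ii) By (N2) we can subtract an affine function from $\|\pi\|^2$ to get a
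function $q$ that vanishes on $\Pi$. Then
$\EE\|B-B'\|^2=\EE q(B)-\EE q(B')$. Both terms tend to zero, because $B$ and
$B'$ approach $\Pi$ in probability.
\end{IEEEproof}

By \eqref{eq:seq}, \eqref{eq:fano}, \eqref{eq:diff} and part (i), we have
$\Gamma(W)\to0$. Thus $\pi^W$ is close to some $\pi_u$. A priori the index $u$
depends on $t$ and on the channel noise. The main step is to show that it can
be chosen before transmission.

\begin{lemma}\label{lem:label}
If $\Gamma(W)\to0$, then there are random sequences $\bL\in\calU^n$ such that
$(W,\bL)$ is admissible, $\Gamma(W,\bL)\to0$, and
\begin{equation}
  \frac1n\sum_{j,u,x}\bigl|P_{L_jX_j}(u,x)-P_{L_j}(u)\pi_u(x)\bigr|\to0 .
  \label{eq:label}
\end{equation}
\end{lemma}

We postpone the proof and first deduce the theorem. Note that
\eqref{eq:label} is equivalent to $P_{X_i|L_i}\approx\pi_{L_i}$. We shall use
the following consequence twice.

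\begin{lemma}\label{lem:transfer}
Let $\bL$ satisfy the conclusions of Lemma~\ref{lem:label}. Let $(W,\bL,T)$ be
admissible with $H(T)=o(n)$, and let
\[
 \sigma(i,t)\subseteq\calF\subseteq\calG\subseteq
 \sigma(i,t,W,\bL,T,\bO_{\sim i})
\]
be $\sigma$-fields with
$\EE\varphi(P_{X_i|\calG})-\EE\varphi(P_{X_i|\calF})\to\Cs$. Then
\[
  P_{L_iX_i|\calG}\approx\one_{L_i}\times\pi_{L_i},\qquad
  P_{L_iX_i|\calF}\approx P_{UX}.
\]
\end{lemma}
\begin{IEEEproof}
Both $P_{X_i|\calG}$ and $P_{X_i|L_i}$ are conditional expectations of
$\pi^{W,\bL,T}$. The mean of $g$ tends to zero at these three points, by
Lemma~\ref{lem:stab}(i), \eqref{eq:label} and \eqref{eq:side} respectively.
Two applications of Lemma~\ref{lem:stab}(ii) give
$P_{X_i|\calG}\approx\pi_{L_i}$.

Let $\hat L$ index the point of $\Pi$ nearest to $P_{X_i|\calG}$. It is
$\calG$-measurable and $\Pr[\hat L\ne L_i]\to0$. Hence
$P_{L_iX_i|\calG}\approx\one_{\hat L}\times P_{X_i|\calG}$, which gives the
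first claim.

Taking conditional expectations given $\calF$, we get
$P_{L_iX_i|\calF}(u,x)\approx P_{L_i|\calF}(u)\pi_u(x)$. Summing over $u$ and
using $P_{X_i|\calF}\approx P_X$ gives
$\sum_uP_{L_i|\calF}(u)\pi_u\approx P_X$. By affine independence,
$P_{L_i|\calF}\approx P_U$.
\end{IEEEproof}

\emph{Step 1: fixing the composition.}
Choose $\theta>0$ with $(1+2\theta)^3/(2\sigma^2)<A$. Let
\[
  \xi(u,x,z)=\iota(u,z)-\sum_{z'}\sfW(z'|x)\iota(u,z')
\]
on triples of positive probability, and let $\xi=0$ elsewhere. Put
$v(u,x)=\sum_z\sfW(z|x)\xi(u,x,z)^2$, so that $\EE v(U,X)=\sigma^2$.

Let $\Theta$ be the joint type of $(\bL,\bX)$. As $H(\Theta)=O(\log n)$,
conditioning on $\Theta$ changes \eqref{eq:diff} by $o(1)$. So
Lemma~\ref{lem:transfer} applies with $T=\Theta$, with $\calF$ generated by
$(i,t,\Theta,\bO_{\sim i})$, and with $\calG$ generated by $\calF$ and $W$.
Averaging its second conclusion over $(i,t,\bO)$ for fixed $\Theta$ gives
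$\Theta\approx P_{UX}$. Hence the event
\[
  \calE=\Bigl\{\sum_jv(L_j,X_j)\le n(1+\theta)\sigma^2\Bigr\}
\]
has probability tending to one.

Condition $(W,\bL,\bX)$ on $\calE$. The bound \eqref{eq:fano} survives, since
eventually $H(W)\ge\log(M/2)$ and the error probability is at most
$2\Delta^2$. So does \eqref{eq:label}. The new value of $\Gamma(W,\bL)$ is at
most $\Gamma(W,\bL,\one_\calE)/\Pr[\calE]$ computed under the old law, and
this tends to zero by \eqref{eq:side}. Step~2 takes place under the
conditioned law.

\emph{Step 2: a slightly better wire-tapper.}
Put $\lambda=(1+2\theta)\Delta/\sigma^2$. Let $\bZ'$ be the output of the
memoryless channel
\[
  \sfW'(z|u,x)=\sfW(z|x)\bigl(1+\lambda\xi(u,x,z)\bigr)
\]
with input $(\bL,\bX)$. We claim that eventually
\begin{equation}
  I(W;\bZ')>n\theta\Delta. \label{eq:leak}
\end{equation}

With $m=\max|\xi|$, we realize $\bZ'$ from $\bZ$ as follows. Independently for
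each $j$, with probability $\lambda m$, replace $Z_j$ by a fresh output of the
channel $\sfW(z|x)(1+\xi(u,x,z)/m)$. Let $T$ record the replaced positions and
their new values. Then $(W,\bL,T)$ is admissible and $H(T)=o(n)$. Form $\bO'$
from $(\bY,\bZ')$ with the coins used for $\bO$. Then $\bO'_{\sim i}$ is a
function of $(i,T,\bO_{\sim i})$.

For $\mu\in\calP(\calU\times\calX)$ with $\calX$-marginal $\mu_X$, define
\begin{align*}
  b_\mu(z)&=\sum_{u,x}\mu(u,x)\sfW(z|x)\xi(u,x,z),\\
  \psi(\mu)&=-\sum_zb_\mu(z)\log(\mu_X\sfW)(z).
\end{align*}
Since $|b_\mu|\le m\,\mu_X\sfW$, the function $\psi$ is continuous and
$D(\mu\sfW'\|\mu_X\sfW)\le\lambda^2m^2$. Moreover,
\[
  H(\mu\sfW')=H(\mu_X\sfW)+\lambda\psi(\mu)-D(\mu\sfW'\|\mu_X\sfW).
\]
Let $\mu=P_{L_iX_i|W,\bO'_{\sim i}}$ and $\nu=P_{L_iX_i|\bO'_{\sim i}}$. The
identity \eqref{eq:diff}, applied to the pair $(\sfV,\sfW')$ with input
alphabet $\calU\times\calX$, reads
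\begin{multline}
  \tfrac1n\bigl[I(W;\bY)-I(W;\bZ')\bigr]
  =\EE\varphi(\mu_X)-\EE\varphi(\nu_X)\\
  +\lambda\,\EE[\psi(\mu)-\psi(\nu)]+O(\lambda^2). \label{eq:expand}
\end{multline}

Suppose \eqref{eq:leak} fails along a subsequence. By \eqref{eq:fano}, the
left-hand side of \eqref{eq:expand} is then at least
$\Cs-(1+\theta)\Delta-O(\Delta^2)$. Therefore
$\EE\varphi(\mu_X)-\EE\varphi(\nu_X)\to\Cs$, and Lemma~\ref{lem:transfer}
gives $\mu\approx\one_{L_i}\times\pi_{L_i}$ and $\nu\approx P_{UX}$. In
particular the law of $L_i$ tends to $P_U$, and
\begin{align*}
  \EE[\psi(\mu)-\psi(\nu)]
  &\to\sum_uP_U(u)\psi(\one_u\times\pi_u)-\psi(P_{UX})\\
  &=-\EE[\xi(U,X,Z)\,\iota(U,Z)]=-\sigma^2 .
\end{align*}
The first difference on the right of \eqref{eq:expand} is at most $\Cs$, with
no error term, by Lemma~\ref{lem:stab}(i). So the right-hand side is at most
$\Cs-(1+2\theta)\Delta+o(\Delta)$. This contradiction proves \eqref{eq:leak}.

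\emph{Step 3: change of measure.}
Write $P'$ for the law of $(W,\bL,\bX,\bZ')$ in Step~2. Consider the lists
\[
  \calS(\bz)=\{w:P'(w|\bz)\ge e^{n\theta\Delta/2}/M\},
\]
taken empty if $P'(\bz)=0$. Each has at most $Me^{-n\theta\Delta/2}$ elements.
The variable $\log[MP'(W|\bZ')]$ is at most $\log M$, and by \eqref{eq:leak}
its mean exceeds $n\theta\Delta$. Hence, for a constant $c>0$,
\[
  P'[W\in\calS(\bZ')]\ge\frac{n\theta\Delta}{2\log M}\ge c\Delta .
\]

Given $(\bL,\bX)$, the log-likelihood ratio
$\sum_j\log(1+\lambda\xi(L_j,X_j,Z_j'))$ has mean
$\frac{\lambda^2}2\sum_jv(L_j,X_j)+O(n\lambda^3)$ and variance
$O(n\lambda^2)$. By the definition of $\calE$ and Chebyshev's inequality, it
exceeds $n(1+2\theta)\lambda^2\sigma^2/2$ with probability
$O(1/(n\lambda^2))=O(\Delta^2)$. Under the original law of the code we
therefore have, eventually,
\[
  p_1\triangleq\Pr[W\in\calS(\bZ)]\ge
  \frac{c\Delta}{4}\exp\Bigl[-\frac{n(1+2\theta)^3\Delta^2}{2\sigma^2}\Bigr].
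\]
Under $P_W\times P_{\bZ}$ the same event has probability
$p_0\le e^{-n\theta\Delta/2}$, so $p_1/p_0\to\infty$. By data processing,
eventually
\[
  I(W;\bZ)\ge p_1\log(p_1/p_0)-p_1\ge p_1 .
\]
Since $\log(1/\Delta)=o(n\Delta^2)$, this contradicts \eqref{eq:seq} by the
choice of $\theta$. Theorem~\ref{thm:main} follows. \hfill\IEEEQED

\medskip
To prove Lemma~\ref{lem:label} we need an isoperimetric inequality. It is a
variant of Talagrand's inequality \cite{talagrand1993} in the robust form of
Khot, Minzer and Safra \cite{khot2018}, and is proved in
Appendix~\ref{app:iso}. A \emph{line} in $\calO^k$ is obtained by varying one
coordinate of a point. Let $\osc_jf$ be the diameter of the set of values of
$f$ on the line in direction $j$ through the current point.

\begin{lemma}\label{lem:iso}
Give $\calO^k$ a product measure in which every coordinate takes every value
with probability at least $\alpha$. If $\calB\subseteq\calO^k$ meets every
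line on which the real function $f$ is not constant, then
\[
  \EE|f-\EE f|\le\alpha^{-3/2}\,
  \EE\Bigl[\one_\calB\Bigl(\sum_j(\osc_jf)^2\Bigr)^{1/2}\Bigr].
\]
\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:label}]
Choose $r>0$ so that distinct points of $\Pi$ are at least $3r$ apart, and so
that the following holds for every $\omega$ as in (N3):
\begin{quote}
$(*)$ If all $\omega^o$, $o\in\calO$, are within $r$ of $\Pi$, then they are
all within $r$ of the same point of $\Pi$.
\end{quote}
Every small $r$ will do. Otherwise, since $\omega^o$ is continuous in
$\omega$, a limit of counterexamples would violate (N3). Let $c_0>0$ be the
least entry of the columns in $\calO$.

Fix $\kappa\in(0,\frac14)$, on which the implied constants may depend, and put
$\delta=\Gamma(W)+1/n$. We reveal a few inputs at random, as in the pinning
method of Montanari \cite{montanari2008}. For $s\le\delta$, let $T_s$ reveal
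each $X_j$ independently with probability $s$. Since
$I(T_s;\bX|W)\le sn\log|\calX|$, \eqref{eq:side} gives
$\Gamma(W,T_s)=O(\delta)$, uniformly in $s$.

Write $B_s=\pi^{W,T_s}$. Within this proof take $t$ uniform on
$[1-2\kappa,1-\kappa]$. This multiplies non-negative averages by at most
$1/\kappa$. Thus, uniformly in $s\le\delta$,
\begin{equation}
  \EE g(B_s)=O(\delta),\quad\Pr[\dist(B_s,\Pi)>r]=O(\delta).
  \label{eq:far}
\end{equation}

\emph{The posterior has small total oscillation.}
Let $B_s^{+j}$ be the posterior of $X_i$ when $X_j$ is revealed as well. The
mean $\EE\|B_s\|^2$ is affine in the revealing probability of each coordinate,
and it does not decrease when a coordinate is revealed. Hence
\begin{align*}
  \frac{d}{ds}\EE\|B_s\|^2
  &\ge\sum_j\bigl(\EE\|B_s^{+j}\|^2-\EE\|B_s\|^2\bigr)\\
  &=\sum_j\EE\|B_s^{+j}-B_s\|^2 .
\end{align*}
The integral of the left-hand side over $[0,\delta]$ is
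$\EE\|B_\delta-B_0\|^2$, which tends to zero by Lemma~\ref{lem:stab}(ii). From
now on take $s$ uniform on $[0,\delta]$. Then
\begin{equation}
  \sum_j\EE\|B_s^{+j}-B_s\|^2=o(1/\delta). \label{eq:pin}
\end{equation}

Let $\calN=\{j:O_j\notin\calO\}$, and regard $B_s$ as a function of the
symbols $O_j\in\calO$ with $j\notin\calN$. It does not depend on $O_i$. For
$j\ne i$, it is the average of $B_s^{+j}$ under the posterior of $X_j$.
Changing $O_j$ from $o$ to $o'$ leaves the possible values of $B_s^{+j}$
unchanged. It reweights the posterior of $X_j$ in proportion to $c_{o'}/c_o$,
which multiplies each weight by at most $c_0^{-2}$. By Jensen's inequality,
\[
  (\osc_jB_s)^2\le4c_0^{-2}\,
  \EE\bigl[\|B_s^{+j}-B_s\|^2\bigm|W,T_s,\bO_{\sim i}\bigr]
\]
for fixed $(i,s,t)$. With \eqref{eq:pin} this gives
\begin{equation}
  \EE\sum_{j\notin\calN}(\osc_jB_s)^2=o(1/\delta). \label{eq:energy}
\end{equation}

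\emph{The nearest point of $\Pi$ hardly depends on Bob's noise.}
Let $S=(W,\bX,T_s,\calN,(O_j)_{j\in\calN})$. Given $S$ and $(i,s,t)$, the
symbols $O_j$ with $j\notin\calN$ are independent, and each takes every value
in $\calO$ with probability at least $\kappa c_0$. For $u\in\calU$ put
\[
  f_u=\min\bigl\{1,\max\{0,\,2-\|B_s-\pi_u\|/r\}\bigr\},
\]
and let $\calB=\{\dist(B_s,\Pi)>r\}$.

The values of $B_s$ on a line in direction $j\ne i$ are the points $\omega^o$,
where $\omega$ is the posterior of $(X_i,X_j)$ given $W$, $T_s$ and all
observations other than $O_i,O_j$. By $(*)$, $f_u$ is constant on every line
that misses $\calB$. Also $\osc_jf_u\le r^{-1}\osc_jB_s$. Let
$\bar f_u=\EE[f_u|S,i,s,t]$. Apply Lemma~\ref{lem:iso} conditionally, and then
the Cauchy--Schwarz inequality with \eqref{eq:far} and \eqref{eq:energy}:
\begin{equation}
  \EE|f_u-\bar f_u|\le\sqrt{O(\delta)\cdot o(1/\delta)}\to0 .
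  \label{eq:key}
\end{equation}

For each code, fix values of $(s,t)$ at which
$\EE g(B_s)+\sum_u\EE|f_u-\bar f_u|$ is at most its average. For each value of
$i$, let $L_i$ be an index maximizing $\bar f_u$, and let $\hat L_i$ index the
point of $\Pi$ nearest to $B_s$. Outside $\calB$, $f_u$ is the indicator of
$\hat L_i=u$. So $L_i=\hat L_i$ whenever $\calB$ does not occur and all
$|f_u-\bar f_u|<\frac12$. Hence $\Pr[L_i\ne\hat L_i]\to0$.

As $\hat L_i$ is a function of $B_s$, the posterior $P_{X_i|\hat L_i}$ is a
conditional expectation of $B_s$. Since $B_s\approx\pi_{\hat L_i}$, we get
\eqref{eq:label} for $\hat\bL$, and therefore for $\bL$.

\emph{Bob nearly knows $\bL$.}
The sequence $\hat\bL$ is a function of $(W,T_s,\bO)$. By Fano's inequality,
\begin{align}
  H(\bL|W,\bY)&\le H(T_s)+H(\bO|\bY)+\sum_jH(L_j|\hat L_j)\nonumber\\
  &\le n\bigl[h(2\kappa)+2\kappa\log|\calZ|+o(1)\bigr]. \label{eq:bob}
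\end{align}
The sequence $\bL$ is a function of $S$. Because $\calY\subseteq\calO$, the
variable $S$ is determined by $W$, $\bX$, $T_s$, $\bZ$ and the coins, so it is
independent of $\bY$ given $\bX$. We may therefore redraw $\bL$ from its
conditional law given $(W,\bX)$, independently of everything else, without
changing the law of $(W,\bL,\bX,\bY)$. Now $(W,\bL)$ is admissible, and
\eqref{eq:side} and \eqref{eq:bob} give
\[
  \Gamma(W,\bL)\le h(2\kappa)+2\kappa\log|\calZ|+o(1).
\]
This holds for every fixed $\kappa$. Letting $\kappa\to0$ slowly enough along
the sequence proves the lemma.
\end{IEEEproof}

\section{Discussion}
For non-degenerate channels, Theorem~\ref{thm:main} supplies the kind of upper
bound asked for in \cite{parizi2015}, and it is sharp at capacity. The
curvature of \eqref{eq:old} is governed by $F_0''(0)=\var(\iota(U,Z))$. This
variance has three sources: the composition of the codeword, the noise of the
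prefix, and the noise of Eve's channel. The constant-composition codes of
\cite{parizi2017} remove the first contribution, and
Proposition~\ref{prop:ach} removes the second. The converse says that no code
reduces the third, whatever randomness it uses.

Replacing a channel by a nearby one is the classical route to sphere-packing
bounds \cite{csiszar2011}. Here the best perturbation of $\sfW$ depends on $u$
as well as on $x$, which is why Lemma~\ref{lem:label} is needed. That lemma is
only qualitative. This suffices because its errors enter \eqref{eq:expand}
multiplied by $\lambda$. It does not give $E^*(R)$ at a fixed rate below
$\Cs$, and we do not claim that Proposition~\ref{prop:ach} is optimal there.

We do not know whether (N3), which in particular excludes zeros in $\sfV$, can
be dropped. Auxiliary variables cause a similar difficulty for converses in
source coding with a helper \cite{liu2021}, and it would be interesting to see
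whether Lemma~\ref{lem:label} has a counterpart in that problem.

\appendices
\section{Proof of Proposition~\ref{prop:ach}}\label{app:ach}
Choose joint types $P_n\to P_{UX}$ supported within the support of $P_{UX}$,
and let $\mu_n$ be uniform on the type class of $P_n$. By
\cite[Lemma~2.6]{csiszar2011}, $\mu_n\dotle P_{UX}^n$ uniformly. Also
$\mu_n(\bu)\ge P_U^n(\bu)$ whenever $\mu_n(\bu)>0$. Hence
\[
  \mu_n(\bu)\dotle P_U^n(\bu),\qquad
  \mu_n(\bx|\bu)\dotle P_{X|U}^n(\bx|\bu).
\]

Let $M'=\lceil e^{nR'}\rceil$, and draw codewords $\bU_{w,w'}$, for $w\le M$
and $w'\le M'$, independently from the marginal $\mu_n(\bu)$. With probability
$1/n$ Alice sends $\bX\sim P_X^n$. Otherwise she picks $w'$ uniformly and
sends $\bX\sim\mu_n(\cdot|\bU_{w,w'})$.

Fix $R''$ with $R+R'<R''<I(U;Y)$. Bob looks for a unique codeword $\bu$ with
$P_{Y|U}^n(\bY|\bu)>e^{nR''}P_Y^n(\bY)$. When a codeword is sent, it passes
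this test with probability $1-o(1)$, by Chebyshev's inequality given
$(\bU,\bX)$. Any other codeword passes with probability $\dotle e^{-nR''}$, by
Markov's inequality. So the expected error probability tends to zero.

Let $\sfK(\bz|\bu)=\sum_{\bx}\mu_n(\bx|\bu)\sfW^n(\bz|\bx)$, so that
$\sfK\dotle P_{Z|U}^n$. Given message $w$, Eve's output has the distribution
\[
  P_w=\frac1nP_Z^n+\frac{1-1/n}{M'}\sum_{w'}\sfK(\cdot|\bU_{w,w'}).
\]
Its ensemble mean $Q$ is at least $P_Z^n/n$. We bound
$\EE\sum_{\bz}P_w\log(P_w/Q)$ by Jensen's inequality, as in \cite{hou2013}.
The term with weight $P_Z^n/n$ contributes at most zero. In the term of a
given codeword, average inside the logarithm over the other codewords. With
$(\bU,\bX)\sim\mu_n$ and $\bZ\sim\sfW^n(\cdot|\bX)$, this gives
\[
  \EE D(P_w\|Q)\le\EE\log\Bigl(1+\frac{\sfK(\bZ|\bU)}{M'Q(\bZ)}\Bigr).
\]
For $0<\lambda\le1$ we have $\log(1+x)\le x^\lambda/\lambda$. Therefore
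\[
  \EE D(P_w\|Q)\dotle e^{-n\lambda R'}\,
  \EE\prod_je^{\lambda\iota(U_j,Z_j)}.
\]
The $Z_j$ are independent given $(\bU,\bX)$, whose type is $P_n$. So the last
expectation is $e^{nF_1(\lambda)+o(n)}$. Finally,
$I(W;\bZ)\le\frac1M\sum_wD(P_w\|Q)$. By Markov's inequality, some code has both
its error probability and its leakage at most three times their means.
\hfill\IEEEQED

\section{Proof of Lemma~\ref{lem:iso}}\label{app:iso}
We use a noise argument in the spirit of \cite{eldan2022}. Let
$b=\operatorname{sign}(f-\EE f)$. Let $N_\rho$ be the averaging operator that
keeps each coordinate with probability $\rho$ and resamples it otherwise. Let
$b_j$ be obtained by applying this noise to $b$ in all coordinates except $j$.
Differentiating $N_\rho$ one coordinate at a time,
\begin{align*}
  \EE|f-\EE f|&=\EE[fN_1b]-\EE[fN_0b]\\
  &=\int_0^1\sum_j\EE\cov_j(f,b_j)\,d\rho,
\end{align*}
where $\cov_j$ is the covariance on the line in direction $j$. We have
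$\cov_j(f,b_j)\le\frac14\osc_jf\,\osc_jb_j$. This bound is constant on the
line. Where it is non-zero, $\calB$ has conditional probability at least
$\alpha$ on the line. Hence
\[
  \sum_j\EE\cov_j(f,b_j)\le\frac1{4\alpha}\,
  \EE\Bigl[\one_\calB\sum_j\osc_jf\,\osc_jb_j\Bigr].
\]

Fix a point, and let $O'$ be its noisy version. The coordinates of $O'$ are
independent and take each value with probability at least $(1-\rho)\alpha$.
The values of $b_j$ on the line through the point are $\EE[b(O')|O_j'=o]$.
Thus
\[
  \frac{(1-\rho)\alpha}2\sum_j(\osc_jb_j)^2
  \le\sum_j\var\bigl(\EE[b(O')|O'_j]\bigr)\le1,
\]
where the last step is Bessel's inequality. Now apply the Cauchy--Schwarz
inequality in $j$ and use $\int_0^1(1-\rho)^{-1/2}d\rho=2$. The resulting
constant is $\alpha^{-3/2}/\sqrt2$. \hfill\IEEEQED

\section{Proof of Proposition~\ref{prop:nd}}\label{app:nd}
\subsection{Sufficient Conditions for (N3)}
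If $e$ is an erasure symbol, take $\calO=\calY\cup\{e\}$. Then $\omega^e$ is a
convex combination, with positive weights, of the $\omega^y$. If all these
points lie in the affinely independent set $\Pi$, they coincide.

In the second case take $\calO=\calY\cup\calZ$. Suppose the $\omega^o$ lie in
$\Pi$ and are not all equal, and let $k\ge2$ be the rank of the matrix
$\omega$. The points of $\Pi$ are linearly independent, so at most $k$ of them
occur. The columns sent to a given one lie in a subspace of dimension
$|\calX|-k+1<|\calX|$, so there are at most $|\calX|-k+1$ of them. Then
$|\calO|\le k(|\calX|-k+1)\le(|\calX|+1)^2/4$, a contradiction.

\subsection{Almost Every Binary-Input Channel}
Outside a null set, all entries are positive, no column is constant, and no
two columns are proportional. Then (N3) follows from (N2) by part (a).
Moreover, $\Cs$ is a locally Lipschitz function of the positive matrices
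$(\sfV,\sfW)$. By Rademacher's theorem we may assume that it is differentiable
at our pair.

If $\Cs>0$, every maximizer of $\hat\varphi-\varphi$ is interior. It has a
supporting line whose contact set avoids it and meets both sides of it. Any
two contact points on opposite sides give an optimizer of \eqref{eq:cs} with
binary $U$. So (N1) and (N2) hold if such an optimizer is unique up to
relabeling.

Write $\pi=(\frac{1+\theta}2,\frac{1-\theta}2)$. An optimizer is a two-point
law $\nu$ for $\theta$, whose mean $\bar\theta$ is not one of its atoms.
Suppose that $\nu'\ne\nu$, with mean $\bar\theta'$, is another. The signed
measure $m=\nu-\one_{\bar\theta}-\nu'+\one_{\bar\theta'}$ is non-zero, has at
most six atoms, and annihilates $1$ and $\theta$. For $|s|<1$ let
\[
  \gamma(s)=\int(1+s\theta)\log(1+s\theta)\,dm(\theta).
\]
Then $s^2\gamma''(s)=\int(1+s\theta)^{-1}dm(\theta)$. This is a non-zero
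rational function whose numerator has degree at most five. So $\gamma''$ has
at most three zeros in $(-1,1)$.

Write each column as $c_o=(a_o+b_o,a_o-b_o)$ and put $s_o=b_o/a_o$. For each
channel, $\sum a_o=1$ and $\sum b_o=0$. The objectives of $\nu$ and $\nu'$ in
\eqref{eq:cs} differ by
\[
  \sum_ya_y\gamma(s_y)-\sum_za_z\gamma(s_z).
\]
Both objectives touch $\Cs$ from below at our pair. Hence this difference
vanishes there, and so do its derivatives along the constraints. The
derivatives show that $\gamma'(s_o)$ and $\gamma(s_o)-s_o\gamma'(s_o)$ are
constant on $\calY$ and constant on $\calZ$. The two constants in the latter
expression equal the two sums above, so they agree.

Take values $s_1<0<s_2$ from one channel and $s_3<0<s_4$ from the other, named
so that $s_1<s_3$. Then $\gamma'(s_1)=\gamma'(s_2)$ and
$\gamma'(s_3)=\gamma'(s_4)$, and $s\gamma''(s)$ has zero integral between any
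two of the four points. So $\gamma''$ changes sign at least twice in each of
$(s_1,s_2)$ and $(s_3,s_4)$. It also changes sign in $(s_1,s_3)$, and between
$s_2$ and $s_4$.

If $s_4<s_2$, this makes four zeros, which is impossible. If $s_2<s_4$, there
must be exactly one sign change in each of $(s_1,s_3)$, $(s_3,s_2)$ and
$(s_2,s_4)$. Call them $z_1,z_2,z_3$. Exchanging $\nu$ and $\nu'$ if
necessary, the signs of $\gamma''$ are $+,-,+,-$. Then
\begin{align*}
  \gamma'(s_3)-\gamma'(s_1)&=\int_{s_1}^{s_3}(1-s/z_1)\gamma''(s)\,ds<0,\\
  \gamma'(s_4)-\gamma'(s_2)&=\int_{s_2}^{s_4}(1-s/z_3)\gamma''(s)\,ds>0 .
\end{align*}
The two left-hand sides are equal, a contradiction.

\subsection{The BSC--BEC Pair}
Prefixing for such pairs is studied in \cite{ozel2013}; we verify directly
what we need. Let $\rho=1-2p$. In the parameter $\theta$, the function
$\varphi$ is even and
\begin{equation}
  \varphi'(\theta)=\rho\artanh(\rho\theta)-(1-\epsilon)\artanh\theta .
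  \label{eq:phiprime}
\end{equation}
The sign of $\varphi''$ is that of $\rho^2-1+\epsilon-\epsilon\rho^2\theta^2$.
On $(0,1)$ it changes exactly once, from positive to negative. Also
$\varphi'(0)=0$ and $\varphi'(1-)=-\infty$. So $\varphi$ is strictly
increasing on $(0,\theta^*)$ for some $\theta^*\in(0,1)$, and is strictly
decreasing and concave on $(\theta^*,1)$.

Thus $\hat\varphi$ is constant on $[-\theta^*,\theta^*]$ and equals $\varphi$
elsewhere. The unique maximizer of $\hat\varphi-\varphi$ is $\theta=0$, the
contact set is $\{\pm\theta^*\}$, and $a=(1-\theta^*)/2$. Condition (N3)
follows from part (a). \hfill\IEEEQED

\section{Proof of Corollary~\ref{cor:gain}}\label{app:gain}
Consider any $P_{UX}$. By \cite[Theorem~4]{parizi2017}, the i.i.d.\ exponent
in \eqref{eq:old} equals
\[
  \min_Q\{D(Q\|P_{UZ})+[R'-\EE_Q\iota]^+\}.
\]
The constant-composition exponent is the same minimum restricted to $Q_U=P_U$,
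with $\EE_Q\iota$ replaced by a quantity that is at least
$\EE_Q\iota-D(Q_Z\|P_Z)$. So both are at most $D(Q\|P_{UZ})$ whenever
$Q_U=P_U$ and
\begin{equation}
  \EE_Q\iota-D(Q\|P_{UZ})\ge R'. \label{eq:feasible}
\end{equation}

Let $R=\Cs-\Delta$. Both exponents vanish if $R'\le I(U;Z)$. We may therefore
assume that $I(U;Y)-I(U;Z)>\Cs-\Delta$, and in any case
$R'\le I(U;Z)+\Delta$. By Lemma~\ref{lem:stab}(i) and (N2), the law of
$P_{X|U}$ then converges weakly to the optimal one as $\Delta\to0$. In
particular $P_Z$ stays bounded away from zero, and
$s^2=\EE\var(\iota|U)$ tends to $\sigma_1^2$.

Take $Q(z|u)\propto P_{Z|U}(z|u)e^{\lambda\iota(u,z)}$. The first three
absolute moments of $\iota$ under $Q(\cdot|u)$ are bounded uniformly in $u$,
in $0\le\lambda\le1$, and in the $P_{UX}$ under consideration. Hence,
uniformly,
\begin{align*}
  \EE_Q\iota&=I(U;Z)+\lambda s^2+O(\lambda^2),\\
  D(Q\|P_{UZ})&=\lambda^2s^2/2+O(\lambda^3).
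\end{align*}
A choice $\lambda=(1+o(1))\Delta/\sigma_1^2$ satisfies \eqref{eq:feasible}. So
$E_{\rm mem}(R)\le(1+o(1))\Delta^2/(2\sigma_1^2)$, and Theorem~\ref{thm:main}
gives the first claim.

Return to the optimal $P_{UX}$, for which
\[
  \sigma_1^2-\sigma^2=\EE\var\bigl(\EE[\iota|U,X]\bigm|U\bigr).
\]
Let $\calX=\{0,1\}$, and suppose that $\pi_u$ has full support for some $u$
with $P_U(u)>0$. The rows of $\sfW$ differ, since otherwise $\varphi$ would be
strictly convex and $\Pi$ would consist of point masses. Also $\pi_u\ne P_X$.
Therefore
\begin{multline*}
  \sum_z\bigl(\sfW(z|0)-\sfW(z|1)\bigr)\iota(u,z)\\
  =\frac{D(\pi_u\sfW\|P_Z)+D(P_Z\|\pi_u\sfW)}{\pi_u(0)-P_X(0)}\ne0,
\end{multline*}
and $\sigma_1^2>\sigma^2$.

For the BSC--BEC pair, $\iota$ is $0$ on an erasure and $J$ otherwise. Hence
\[
  \sigma^2=\epsilon(1-\epsilon)\EE[J^2],\quad
  \sigma_1^2=\sigma^2+(1-\epsilon)^2\var(J).
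\]
By symmetry $F_0''(0)=\sigma_1^2$, so \eqref{eq:old} attains our upper bound
on $E_{\rm mem}$ to leading order. This proves \eqref{eq:gain}.

As $\epsilon\downarrow1-\rho^2=4p(1-p)$, the derivative \eqref{eq:phiprime}
tends to $\rho\artanh(\rho\theta)-\rho^2\artanh\theta$, which is negative for
every $\theta\in(0,1)$. So $\theta^*\to0$. Since $J=\log(1\pm\theta^*)$ with
probabilities $(1\pm\theta^*)/2$, we have $\EE J\sim(\theta^*)^2/2$ and
$\EE[J^2]\sim(\theta^*)^2$. Thus $\var(J)/\EE[J^2]\to1$, and \eqref{eq:gain}
tends to $1/(4p(1-p))$. \hfill\IEEEQED

\end{document}
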